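\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\EE}{\operatorname{E}}

\title{Posterior contraction of Pitman-Yor Gaussian mixtures\\ at an individual smooth density:\\ an ellipsoid formula for the rate exponent, exact in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian density estimation on $\R^d$ using Pitman-Yor mixtures of Gaussians in which every component has its own covariance matrix. The sampling density $f_0$ has bounded derivatives of all orders and exponential-power tails, and may vanish anywhere. Let $v(x)$ be the largest volume of an ellipsoid centred at $x$, with semi-axes at most one, on which $f_0$ stays within a factor two of $f_0(x)$. Put $\Rn=\int\min\{f_0,1/(nv)\}$. For a class of fixed base distributions, including those that are Gaussian in the mean and the log-covariance, we prove that the squared Hellinger contraction rate is at most $n^{o(1)}\Rn$. In the plane, this is the exact rate at \emph{every} such density, up to factors $n^{o(1)}$ and an additive $1/n$. The lower bound holds for every base distribution, under a Pitman-Yor or a normalized inverse-Gaussian process. In dimension $d$, our bound on the Hellinger rate is never worse than $n^{-3/(d+5)+o(1)}$, and for $d\geq2$ there is an entire density at which no base distribution improves this exponent. Thus, analyticity does not guarantee a nearly parametric rate beyond dimension one.
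\end{abstract}

\section{Introduction}

Suppose that independent observations from a density $f_0$ are modelled by a Gaussian mixture with a discrete random mixing distribution. How fast does the posterior concentrate around $f_0$? For Dirichlet mixtures, Ghosal and van der Vaart~\cite{GV01} obtained a nearly parametric rate when $f_0$ is itself a Gaussian mixture. Kruijer \emph{et al.}~\cite{KRV} and Shen \emph{et al.}~\cite{STG} proved that location mixtures adapt to H\"older smoothness. Scricciolo~\cite{Scr} considered Pitman-Yor and normalized inverse-Gaussian (N-IG) mixtures on the line and gave nearly parametric rates for analytic densities. She argued that the positivity of mixtures is no obstacle to adaptation, and expected the results to extend to several dimensions.

These adaptation theorems require more than smoothness. They impose moment conditions on the ratios $D^jf_0/f_0$, which restrict the way $f_0$ may approach zero. Similar conditions appear for mixtures with component-specific covariances in Canale and De~Blasi~\cite{CDB}, whose rates are polynomially slower than minimax, and in Berenfeld \emph{et al.}~\cite{BRR}, who use anisotropic components near a manifold. Moreover, all these results are upper bounds. They do not say which feature of a given density determines its rate.

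In this article we identify that feature for infinitely smooth, light-tailed densities in the plane, and show that it bounds the rate in every dimension. Let $v(x)$ be the volume of the largest ellipsoid around $x$ on which $f_0$ is constant up to a factor two, and let
\[
\Rn=\int\min\Big\{f_0(x),\,\frac1{n\,v(x)}\Big\}\,\mathrm{d}x .
\]
Informally, each ellipsoid that is expected to contain an observation costs $1/n$, and each of the others costs its probability. Our results concern the Hellinger distance $h$ and hold up to factors $n^{o(1)}$.
\begin{itemize}
\item In every dimension, a Pitman-Yor location-scale mixture whose base distribution satisfies assumption (A) below achieves $h^2\leq\Rn$, whatever the discount (Theorem~\ref{upper}).
\item One always has $\Rn\leq n^{-6/(d+5)}$ (Theorem~\ref{worst}). On the line this gives the exponent $1/2$ for $h$, with no condition of positivity, monotonicity or integrability of $D^jf_0/f_0$.
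\item In the plane, $h^2+1/n\geq\Rn$ at every such density, for every Pitman-Yor or N-IG Gaussian mixture and every base distribution (Theorem~\ref{plane}).
\item For $d\geq2$, the exponent $6/(d+5)$ cannot be improved at the entire density proportional to $(|x|^2-1)^2e^{-|x|^2/2}$ (Theorem~\ref{hyper}).
\end{itemize}
Even one isolated zero can cost a power of $n$. At the planar density proportional to $((y-x^2)^2+x^6)e^{-(x^2+y^2)/2}$, the exact Hellinger rate under (A) is $n^{-10/21+o(1)}$.

We determine powers of $n$ only, whereas \cite{Scr} also tracks logarithms. The upper bounds are not claimed for the N-IG process or for inverse-Wishart base distributions. The formula is not exact for all densities in dimension four (Remark~\ref{torus}), and we leave exactness in dimension three open.

The main difficulty in the upper bound is that the largest ellipsoid need not be unique or stable. A covering by ellipsoids of unrelated shapes does not yield a partition of unity. We select the ellipsoid by minimizing a strongly geodesically convex function of its matrix, and the minimizer then varies slowly with the centre. The convexity is that of Kempf and Ness~\cite{KN}, used by Gressman~\cite{Gr} to construct affine invariant measures. The partition of unity follows H\"ormander~\cite{Ho}, Section~1.4, and maximal ellipses also occur in anisotropic mesh design, see Mirebeau~\cite{Mi}. Approximation by anisotropic Gaussians with signed coefficients is studied by Erb \emph{et al.}~\cite{EHR}, and finite approximation of location mixtures by Ma \emph{et al.}~\cite{MWY}.

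Posterior lower bounds are usually obtained by comparing prior masses, as in Castillo~\cite{Ca}, which requires assumptions on the base distribution. We argue differently. A curved valley of $f_0$ forces any accurate mixture to use many well separated components, and the posterior fluctuations of their weights produce the error. In the plane, a large value of $\Rn$ always comes from such a valley.

Section~\ref{model} describes the model. Section~\ref{general} states a general upper bound and a general lower bound, and Section~\ref{main} contains the main results. Estimates for the process priors are in Section~\ref{prior}. Section~\ref{approx} develops the approximation theory and proves Theorem~\ref{upper}. The other proofs are in the Appendix.

\subsection{Notation}
We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $f(A)=\int_Af$. Note that $h^2(f,g)\leq\|f-g\|_1$ and
\begin{equation}\label{sets}
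\big(\sqrt{f(A)}-\sqrt{g(A)}\big)^2\leq\int_A(\sqrt f-\sqrt g)^2,\qquad f(A)\leq2g(A)+2\int_A(\sqrt f-\sqrt g)^2 .
\end{equation}
The volume of a set $A$ is $|A|$, and $B_R$ is the closed centred ball of radius $R$. A \emph{dissection} of a polytope is a finite family of simplices with disjoint interiors whose union is the polytope. Throughout, $\Lambda:=\log n$ and $n$ is large enough. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $f_0$, the prior and parameters declared fixed, but not on $n$. In the lower bounds they do not depend on the base distribution.

\section{Model description}\label{model}

For $z=(\mu,S)$, with $\mu\in\R^d$ and $S$ a symmetric matrix, let $\phi_z$ be the Gaussian density with mean $\mu$ and covariance $e^S$. We regard $z$ as a point of $\R^p$, $p=d+d(d+1)/2$. The model is $f_F=\int\phi_z\,\mathrm{d}F(z)$. The prior for $F$ is $\Pi$, and $\Pi(\cdot\,|X^{(n)})$ is the posterior given $n$ observations, which are i.i.d.\ from $f_0$.

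The Pitman-Yor process with discount $a\in[0,1)$, concentration $\theta>-a$ and base distribution $H$ is
\[
F=\sum_{j\geq1}W_j\delta_{Z_j},\qquad W_j=V_j\prod_{l<j}(1-V_l),
\]
where $V_j\sim\mathrm{Beta}(1-a,\theta+ja)$ and $Z_j\sim H$ are all independent. For $a=0$ it is the Dirichlet process. The N-IG process of Lijoi \emph{et al.}~\cite{LMP} is the normalization of a completely random measure with intensity $\theta w^{-3/2}e^{-w}\,\mathrm{d}w\,H(\mathrm{d}z)$, $\theta>0$. For this process we set $a=1/2$. The parameters $a$ and $\theta$ are always fixed.

Let $\mathcal S$ be the class of probability densities $f$ on $\R^d$ satisfying the following conditions.
\begin{itemize}
\item[(a)] \emph{Smoothness}: $f$ is infinitely differentiable and each of its derivatives is bounded.
\item[(b)] \emph{Tails}: $f(x)\leq M_0e^{-c_0|x|^\varpi}$ for all $x$ and some $M_0,c_0,\varpi>0$.
\end{itemize}
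Condition (a) holds for the supersmooth densities of \cite{Scr}, defined by $\int e^{2(\rho|\xi|)^r}|\hat f(\xi)|^2\,\mathrm{d}\xi<\infty$. Under (b), we fix a radius $R=(C\Lambda)^{1/\varpi}$ such that $f(B_R^c)\leq n^{-2}$.

If $f(x)>0$, call a closed ellipsoid \emph{admissible at $x$} if it is centred at $x$, lies in $x+B_1$, and $f(x)/2\leq f\leq2f(x)$ on it. Let $v_f(x)$ be the largest volume of such an ellipsoid. The function $v_f$ is positive, bounded and upper semicontinuous on $\{f>0\}$. Define
\begin{equation}\label{Rn}
\Rn(f):=\int_{\{f>0\}}\min\Big\{f(x),\,\frac1{n\,v_f(x)}\Big\}\,\mathrm{d}x .
\end{equation}
Since $v_f$ is bounded, $\Rn(f)\gtrsim1/n$.

\begin{example}\label{ex1}
Let $f\in\mathcal S$ be positive, with $|\nabla\log f(x)|\lesssim(1+|x|)^C$. Then $v_f\geq\Lambda^{-C'}$ on $B_R$, so $\Rn(f)\leq\Lambda^{C''}/n$. In the next two examples, the same argument handles the points away from the zeros.
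\end{example}

\begin{example}\label{ex2}
\emph{A sphere of zeros.} Let $d\geq2$ and $f(x)\propto(|x|^2-1)^{2m}e^{-|x|^2/2}$, $m\in\mathbb N$. At a small distance $t$ from the unit sphere, $f\asymp t^{2m}$. The ellipsoid with radial semi-axis $ct$ and tangential semi-axes $c\sqrt t$ is admissible there. Hence
\[
\Rn(f)\lesssim\int_0^1\min\{t^{2m},\,n^{-1}t^{-(d+1)/2}\}\,\mathrm{d}t+\Lambda^C/n\lesssim n^{-(4m+2)/(d+4m+1)} .
\]
\end{example}

\begin{example}\label{ex3}
\emph{A single zero.} Let $f(x,y)\propto((y-x^2)^2+x^{2m})e^{-(x^2+y^2)/2}$ on $\R^2$, with an integer $m\geq3$. Put $t=|y-x^2|+|x|^m$. For $t\leq1$ we have $f\asymp t^2$ and $v_f\asymp t^{3/2}$. Indeed, $t$ changes by $O(ct)$ on the parallelogram of width $c\sqrt t$, vertical thickness $ct$ and slope $2x$. Conversely, $|y-x^2|\lesssim t$ on an admissible ellipse, so its width is $O(\sqrt t)$ and its vertical chords are $O(t)$. The set $\{t\leq\tau\}$ has area of order $\tau^{1+1/m}$. Splitting \eqref{Rn} at $t=n^{-2/7}$ gives $\Rn(f)\asymp n^{-(6m+2)/(7m)}$.
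\end{example}

\section{Posterior contraction rates for Gaussian mixtures}\label{general}

The two theorems of this section reduce upper and lower bounds to properties of $f_0$. They are proved in Subsection~\ref{pfgeneral}. For upper bounds we use the following assumption.
\begin{itemize}
\item[(A)] $H$ has a Lebesgue density $H'$ on $\R^p$ such that $ce^{-C|z|^{b_2}}\leq H'(z)\leq Ce^{-c|z|^{b_1}}$ for some $1<b_1\leq b_2<\infty$.
\end{itemize}
Every non-degenerate Gaussian law for $(\mu,S)$ satisfies (A). Gaussian priors on the log-covariance go back to Leonard and Hsu~\cite{LH}.

\begin{thm}\label{oracle}
Let $f_0$ satisfy \emph{(b)} and let $\delta_n\geq1/n$. Suppose that, for every large $n$, some Gaussian mixture with at most $n\delta_n$ components is within $L^1$-distance $\delta_n$ of $f_0$. If $\Pi$ is a Pitman-Yor process satisfying \emph{(A)}, then, for every $\varepsilon>0$,
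\[
\Pi\big(h^2(f_F,f_0)>n^\varepsilon\delta_n\,\big|\,X^{(n)}\big)\to0\qquad\text{in probability.}
\]
\end{thm}

The lower bound applies when $f_0$ has a curved valley. In its statement, points are written as $(x,y)\in\R^{d-1}\times\R$.

\begin{thm}\label{valley}
Fix $d\geq2$, $\varepsilon>0$ and $K\geq1$. Suppose that, in some affine coordinates, there are $\lambda,t>0$ and $\eta\in C^2(\R^{d-1})$, with all eigenvalues of $D^2\eta$ in $[1/K,K]$, such that the following holds. With $Q(x,y):=\eta(x)-y$, the density $f_0$ in these coordinates satisfies, for $x\in[-2,2]^{d-1}$,
\begin{equation}\label{V}
\begin{aligned}
f_0&\geq\lambda&&\text{where }-2t\leq Q\leq-t,\\
f_0&\leq K\lambda/\Lambda&&\text{where }-t/\Lambda\leq Q\leq0,\\
f_0&\leq\lambda\Lambda^K&&\text{where }|Q|\leq\Lambda^5t .
\end{aligned}
\end{equation}
Put $M:=t^{-(d-1)/2}$ and assume that $M\geq n^\varepsilon$ and $\lambda t/M\geq n^{\varepsilon-1}$. The coordinates and $\lambda,t,\eta$ may depend on $n$. If $\Pi$ is a Pitman-Yor or a N-IG process with any base distribution, then, for every sample at which the posterior is defined,
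\[
\Pi\Big(h^2(f_F,f_0)\leq\frac{M}{n\Lambda^{K+3d+6}}\,\Big|\,X^{(n)}\Big)\leq\zeta_n ,
\]
where $\zeta_n\to0$ depends only on $d,\varepsilon,K,a,\theta$.
\end{thm}

\begin{rmk}\label{hyperprior}
Since the bound is uniform in $H$, it also holds when $H$ depends on $n$ or has a hyperprior. In particular, it covers location mixtures with a common random covariance matrix, the multivariate version of the Gaussian model in \cite{Scr}. The same is true of Theorems~\ref{plane} and~\ref{hyper}.
\end{rmk}

\section{Posterior rates for infinitely smooth densities}\label{main}

\subsection{Adaptive estimation in any dimension}

\begin{thm}\label{upper}
Let $d\geq1$ and $f_0\in\mathcal S$. If $\Pi$ is a Pitman-Yor process satisfying \emph{(A)}, then, for every $\varepsilon>0$,
\[
\Pi\big(h^2(f_F,f_0)>n^\varepsilon\Rn(f_0)\,\big|\,X^{(n)}\big)\to0\qquad\text{in probability.}
\]
\end{thm}

The proof is in Section~\ref{approx}. The next result, proved in Subsection~\ref{pfworst}, bounds the rate however complicated the zero set may be.

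\begin{thm}\label{worst}
For every $d\geq1$, $f\in\mathcal S$ and $\varepsilon>0$, we have $\Rn(f)\lesssim n^{-6/(d+5)+\varepsilon}$.
\end{thm}

\subsection{Exact rates in the plane}

\begin{thm}\label{plane}
Let $d=2$ and $f_0\in\mathcal S$. If $\Pi$ is a Pitman-Yor or a N-IG process, then, for every $\varepsilon>0$,
\[
\Pi\big(h^2(f_F,f_0)+1/n<n^{-\varepsilon}\Rn(f_0)\,\big|\,X^{(n)}\big)\to0 ,
\]
uniformly in the base distribution and the sample.
\end{thm}

The proof is in Subsection~\ref{pfplane}. Together with Theorem~\ref{upper}, it gives the following.

\begin{cor}
Let $d=2$, $f_0\in\mathcal S$ and $\varepsilon>0$. Under a Pitman-Yor process satisfying \emph{(A)}, the posterior probability that
\[
n^{-\varepsilon}\Rn(f_0)\leq h^2(f_F,f_0)+1/n\leq n^{\varepsilon}\Rn(f_0)
\]
tends to one in probability.
\end{cor}

Thus, apart from the term $1/n$, one fixed base distribution attains at each density the best exponent available to any base distribution, even one chosen with knowledge of $f_0$. For the entire densities of Example~\ref{ex3}, the Hellinger rate is exactly $n^{-(3m+1)/(7m)+o(1)}$. These are infinitely many different exponents between $3/7$ and $1/2$.

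\subsection{Densities vanishing on a hypersurface}

\begin{thm}\label{hyper}
Let $d\geq2$ and $m\in\mathbb N$. Let $\mathcal Z$ be a $C^2$ hypersurface whose second fundamental form is definite at a point, and suppose that $f_0\asymp\operatorname{dist}(\cdot,\mathcal Z)^{2m}$ near that point. If $\Pi$ is a Pitman-Yor or a N-IG process, then, for every $\varepsilon>0$,
\[
\Pi\big(h(f_F,f_0)\leq n^{-(2m+1)/(d+4m+1)-\varepsilon}\,\big|\,X^{(n)}\big)\to0 ,
\]
uniformly in the base distribution and the sample.
\end{thm}

\begin{proof}
We may take $\varepsilon$ small. After a fixed affine magnification, $\mathcal Z$ is, over $[-3,3]^{d-1}$, the graph of a function as close as we wish to $|x|^2$ in $C^2$. A cut-off gives a function $\eta$ on $\R^{d-1}$ that agrees with it on $[-2,2]^{d-1}$ and has Hessian eigenvalues in $[1,3]$. Define $t$ by $t^{2m+(d+1)/2}=n^{\varepsilon-1}$. Then \eqref{V} holds with $\lambda=ct^{2m}$ and a large $K$, and $M=n^{(1-\varepsilon)(d-1)/(d+4m+1)}$. Apply Theorem~\ref{valley} with $\varepsilon/2$.
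\end{proof}

By Theorem~\ref{upper}, this exponent is attained under (A) at the densities of Example~\ref{ex2}. Taking $m=1$ and using Theorem~\ref{worst}, we see that for $d\geq2$ the worst Hellinger exponent over $\mathcal S$ under (A) is exactly $3/(d+5)$.

\begin{rmk}\label{torus}
Theorem~\ref{plane} fails for $d=4$. Let $Q_1=x_1^2+x_2^2-1$, $Q_2=x_3^2+x_4^2-1$, $f_i\propto Q_i^2e^{-|x|^2/2}$ and $f_0=(f_1+f_2)/2$. On $\{|Q_1|,|Q_2|\leq t\}$, an admissible ellipsoid for $f_0$ projects into two annuli of width $O(t)$, so its volume is $O(t^{3/2}\cdot t^{3/2})$. This set has probability of order $t^4$, and $t=cn^{-1/5}$ gives $\Rn(f_0)\gtrsim n^{-4/5}$. On the other hand, $\Rn(f_i)\leq\Lambda^Cn^{-6/7}$, as in Example~\ref{ex2}. Applying Lemma~\ref{mixture} to each $f_i$, and then Theorem~\ref{oracle}, gives the faster squared rate $n^{-6/7+o(1)}$.
\end{rmk}

\section{Prior estimates}\label{prior}

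\subsection{Pitman-Yor weights}
Write $W_{>j}=\sum_{l>j}W_l=\prod_{l\leq j}(1-V_l)$.

\begin{lem}\label{weights}
\emph{(i)} For every probability vector $(p_1,\dots,p_N)$ with $N\leq2n$,
\[
\PP\big(W_j\geq(1-2/n)p_j\text{ for all }j\leq N\big)\geq e^{-CN\Lambda}.
\]
\emph{(ii)} For $J=\lceil n^{1+3/(1-a)}\rceil$, we have $\PP(W_{>J}>1/n)\leq n^{-n}$.
\end{lem}

\begin{proof}
(i) By the change of variables $V_j=W_j/W_{>j-1}$, the density of $(W_1,\dots,W_N)$ is
\[
w_{>N}^{\theta+Na-1}\prod_{j\leq N}\frac{w_j^{-a}}{B(1-a,\theta+ja)}\prod_{j<N}w_{>j}^{-1}\ \geq\ B(1-a,\theta+a)^{-N}\,w_{>N}^{\theta+Na},
\]
where $w_{>j}=1-w_1-\dots-w_j$. Integrate over the box $0\leq w_j-(1-2/n)p_j\leq1/(nN)$, on which $w_{>N}\geq1/n$.

(ii) We have
\[
\EE(1-V_j)^n=\prod_{i=0}^{n-1}\Big(1-\frac{1-a}{\theta+ja+1-a+i}\Big)\leq\exp\Big(-\frac{n(1-a)}{\theta+j+n}\Big).
\]
Hence $\EE W_{>J}^n\leq n^{-2n}$, and Markov's inequality applies.
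\end{proof}

\subsection{Posterior fluctuations under the Pitman-Yor and N-IG processes}
Call a finite random measure $\Gamma$ \emph{gamma-like} if its restrictions to disjoint sets are independent and each $\Gamma(A)$ is infinitely divisible, with no drift and L\'evy density $(c_Aw^{-1}+c_A'w^{-1-a})e^{-w}$, $w>0$, for some $c_A,c'_A\geq0$.

\begin{lem}\label{structure}
Under either process, a posterior draw can be realized as $F=\Gamma/T$, where $T=\Gamma(\R^p)$ and $\Gamma$ is gamma-like given some auxiliary variables. Moreover, $\PP(n/4\leq T\leq4n)\to1$, uniformly in $H$ and the sample.
\end{lem}

\begin{proof}
Attaching independent uniform labels to the atoms, we may assume that $H$ is non-atomic. Condition on the latent parameters of the $n$ observations. Then $F$ is independent of the data. Let the distinct latent values have multiplicities $n_1,\dots,n_N$.

\emph{Pitman-Yor process.} By Pitman~\cite{Pi}, Corollary~20, $F$ is the normalization of a sum of independent terms: masses $\mathrm{Gamma}(n_j-a,1)$ at the distinct values, and a $\mathrm{Gamma}(\theta+Na,1)$ multiple of an independent Pitman-Yor process with parameters $a$, $\theta+Na$, $H$. For $a=0$ the last term is a gamma process. For $a>0$, by Pitman and Yor~\cite{PY}, Proposition~21, it is a mixture over $s>0$ of completely random measures with intensity $sw^{-1-a}e^{-w}\,\mathrm{d}w\,H(\mathrm{d}z)$. Finally, $T\sim\mathrm{Gamma}(\theta+n,1)$.

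\emph{N-IG process.} We use James \emph{et al.}~\cite{JLP}, Theorem~1. Put $\theta'=2\sqrt\pi\,\theta$, and let $U$ have density proportional to $u^{n-1}(1+u)^{N/2-n}e^{-\theta'\sqrt{1+u}}$. Given $U$, the unnormalized posterior measure multiplied by $1+U$ is a sum of independent terms: masses $\mathrm{Gamma}(n_j-1/2,1)$, and a completely random measure with intensity $\theta\sqrt{1+U}\,w^{-3/2}e^{-w}\,\mathrm{d}w\,H(\mathrm{d}z)$.

The variable $s=\theta'\sqrt{1+U}$ has density proportional to $(1-\theta'^2/s^2)^{n-1}s^{N-1}e^{-s}$ on $s>\theta'$. For $s\geq2n$ the first factor lies in $[1/2,1]$, and the logarithmic derivative of $s^{N-1}e^{-s}$ is at most $-1/2$. Hence $\PP(s>4n)\lesssim e^{-n}$. Given $s\leq4n$, the mean of $T$ is $n-N/2+s/2\in[n/2,3n]$, and its variance is no larger. Apply Chebyshev's inequality.
\end{proof}

\begin{lem}\label{anti}
Let $\Gamma$ be gamma-like and $Y=\Gamma(A)$. For $\mu,\Delta\geq1$ and $s\in\R$,
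\[
\PP(Y\geq\mu,\ |Y-s|\leq\Delta)\leq C\Delta/\sqrt\mu ,
\]
where $C$ depends only on $a$.
\end{lem}

\begin{proof}
The form of the L\'evy density gives $\operatorname{Var}Y\leq\EE Y$. Restricting it to $w\leq1$ gives $|\EE e^{iuY}|\leq e^{-cu^2\EE Y}$ for $|u|\leq1$. If $\EE Y\leq\mu/2$, then $\PP(Y\geq\mu)\leq2/\mu$. Otherwise use Esseen's inequality $\PP(|Y-s|\leq\Delta)\leq C\Delta\int_{|u|\leq1/\Delta}|\EE e^{iuY}|\,\mathrm{d}u$, see Petrov~\cite{Pe}, Chapter~1.
\end{proof}

\section{Approximation results and proof of Theorem~\ref{upper}}\label{approx}

We need a Gaussian mixture with about $n\Rn(f)$ components and $L^1$-error about $\Rn(f)$. We first approximate certain polynomials on a simplex by few Gaussians. We then select a slowly varying field of ellipsoids, and use it to split $f$ into such polynomials.

Let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of a simplex $T$. A polynomial is \emph{$T$-positive of order $k$} if it is a non-negative combination of the monomials $\prod_i\beta_i^{\alpha_i}$ with $\sum_i\alpha_i=k$. Affine functions that are non-negative on $T$ are $T$-positive, and so are products of $T$-positive polynomials. These monomials form a basis of the polynomials of degree at most $k$, and all coefficients of $1=(\sum_i\beta_i)^k$ are positive. Hence a polynomial of degree at most $k$ is $T$-positive if, on $T$, it is within relative distance $c(k,d)$ of a positive constant.

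\begin{lem}\label{simplex}
Fix $k$. For $n\geq n_0(k,d)$, every simplex $T$ and every $T$-positive $P$ of order $k$, there is a non-negative combination $g$ of at most $\Lambda^{3(d+1)}$ Gaussian densities such that $\|g-P1_T\|_1\leq n^{-2}\int_TP$.
\end{lem}

\begin{proof}
By affine invariance and linearity, we may fix $T$ and take $P=\prod_i\beta_i^{\alpha_i}$. Put $L=3\Lambda$, $\nu^2=32L$ and $\psi(w)=e^{-\nu^2(w-1)^2/2}$. For $0\leq\alpha\leq k$ let
\[
I_\alpha(u)=\int_{-L-1}^1e^{\alpha y}\psi(ue^{-y})\,\mathrm{d}y,\qquad c_\alpha=\int_{-1}^1e^{\alpha y}\psi(e^{-y})\,\mathrm{d}y\gtrsim1/\nu .
\]
For $u\in[e^{-L},1]$, the range $|y-\log u|\leq1$ contributes exactly $c_\alpha u^\alpha$. Outside this range $\psi(ue^{-y})\leq e^{-4L}$. So $I_\alpha(u)=c_\alpha u^\alpha+O(Le^{-4L})$.

For real $w$ and $|s|\leq1/2$, we have $\operatorname{Re}(we^{-is}-1)^2\geq-\sin^2s/\cos2s\geq-2s^2$. The integrand is therefore bounded on $\{|\operatorname{Im}y|\leq1/\nu,\ \operatorname{Re}y\leq2\}$, uniformly in real $u$. Split $[-L-1,1]$ into $O(L\nu)$ intervals of length at most $1/\nu$, and use Gauss-Legendre quadrature with $\lceil3L\rceil$ nodes on each. The weights are positive. By Taylor expansion at the midpoints, the total error is $O(L4^{-3L})$.

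Dividing by $c_\alpha$, we get a positive combination $G_\alpha$ of $O(L^{5/2})$ Gaussian functions of $u$ such that
\[
|G_\alpha(u)-u^\alpha|\leq e^{-L}\ \text{ on }[e^{-L},1],\qquad G_\alpha\lesssim L^{3/2}\ \text{ on }\R,\qquad G_\alpha(u)\leq e^{-L-|u|}\ \text{ for }u\leq0 .
\]
The last bound holds because $\psi(ue^{-y})\leq e^{-\nu^2/2-\nu^2|u|/e}$ for $u\leq0$ and $y\leq1$.

Let $g=\prod_{i=0}^dG_{\alpha_i}(\beta_i)$. The gradients of the $\beta_i$ span $\R^d$, so each of the $O(L^{5(d+1)/2})$ terms of $g$ is a multiple of a Gaussian density. Outside $T$ we have $\min_i\beta_i\leq-c\operatorname{dist}(\cdot,T)$. The part of $T$ where $\min_i\beta_i<e^{-L}$ has volume $O(e^{-L})$. Hence $\|g-P1_T\|_1\lesssim L^Ce^{-L}=o(n^{-2})$.
\end{proof}

We recall some geometry of positive definite matrices, see Bhatia~\cite{Bh}, Chapter~6. The distance $\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_{\mathrm{HS}}$ is Riemannian. The unit-speed geodesics from $\Sigma=AA^\top$ are $s\mapsto Ae^{sX}A^\top$, with $X$ symmetric and $\|X\|_{\mathrm{HS}}=1$. Along each of them, $\log\det$ is affine and $\operatorname{dist}^2(\cdot,\mathrm{Id})$ has second derivative at least $2$.

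Fix $f\in\mathcal S$, $\varepsilon\in(0,1)$ and an integer $k\geq3/\varepsilon$. Put
\[
r:=n^{-\varepsilon},\qquad G:=\{x:\ f(x)>0,\ f(x)v_f(x)\geq1/n\}.
\]
On $G$, both $f$ and $v_f$ are at least $c/n$. In particular, $G$ is bounded. Also $f(G^c)\leq\Rn(f)$.

\begin{lem}\label{field}
There are invertible matrices $A_x$, defined for $f(x)>0$, such that, with $|w|_x:=|A_x^{-1}w|$, the following hold for every $x\in G$.
\begin{itemize}
\item[(i)] $\det A_x\gtrsim r^dv_f(x)$.
\item[(ii)] The function $u\mapsto f(x+A_xu)/f(x)$ has $C^{k+1}$-norm at most $C$ on $B_1$.
\item[(iii)] If $|y-x|_x\leq c\Lambda^{-2}$, then $1/2\leq f(y)/f(x)\leq2$ and $e^{-1/2}|\cdot|_x\leq|\cdot|_y\leq e^{1/2}|\cdot|_x$.
\end{itemize}
\end{lem}

\begin{proof}
For $\Sigma=AA^\top$ define
\[
U_x(\Sigma)=\frac{\operatorname{tr}\Sigma}{r^2}+\sum_{j=1}^k\frac{\|D^jf(x)[A\,\cdot,\dots,A\,\cdot]\|_{\mathrm{HS}}^2}{f(x)^2},\qquad
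\Psi_x(\Sigma)=U_x(\Sigma)-\log\det\Sigma+\frac{\operatorname{dist}^2(\Sigma,\mathrm{Id})}{\Lambda^2}.
\]
These depend on $A$ only through $\Sigma$. Given a geodesic, choose $A$ so that $X$ is diagonal. Then $U_x(Ae^{sX}A^\top)$ is a non-negative combination of exponentials in $s$, hence convex. So $\Psi_x$ has second derivative at least $2\Lambda^{-2}$ along unit-speed geodesics. It therefore has a unique minimizer $\Sigma_x$. Put $A_x=\Sigma_x^{1/2}$.

(i) Let $x+A_0B_1$ be admissible with volume $v_f(x)$, and put $A=rA_0$. On $B_1$ the function $f(x+Au)/f(x)$ is at most $2$, and it differs from its Taylor polynomial of degree $k$ by $O(nr^{k+1})=o(1)$. By equivalence of norms on polynomials, $U_x(AA^\top)\leq C$. The singular values of $A$ lie in $[cr/n,1]$, so $\operatorname{dist}(AA^\top,\mathrm{Id})\lesssim\Lambda$. Thus
\[
-\log\det\Sigma_x\leq\Psi_x(\Sigma_x)\leq\Psi_x(AA^\top)\leq C-\log\det(AA^\top).
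\]

(ii) Each term of $U_x$ is homogeneous of degree at least one in $\Sigma$. The derivative of $\Psi_x(e^s\Sigma_x)$ vanishes at $s=0$. Together with (i), this gives
\[
U_x(\Sigma_x)\leq d-2\Lambda^{-2}\log\det\Sigma_x\leq d+1 .
\]
Hence $\|A_x\|\lesssim r$, and $\varphi(u):=f(x+A_xu)/f(x)$ has bounded derivatives of orders at most $k$ at the origin. Its derivatives of order $k+1$ are $O(nr^{k+1})$ everywhere. Taylor's formula gives (ii).

(iii) Let $y=x+A_xu$ with $|u|$ small. By (ii), $\varphi(u)=1+O(|u|)$. In the frame $A_x$, the tensor $D^jf(y)/f(y)$ equals $D^j\varphi(u)/\varphi(u)=D^j\varphi(0)+O(|u|)$ for $j\leq k$. Along a unit-speed geodesic from $\Sigma_x$, the initial derivative of the $j$th term of $U_y$ is a quadratic form of norm at most $j$ in this tensor. The remaining terms of $\Psi_y$ do not depend on $y$. Since $\Psi_x$ is stationary at $\Sigma_x$, the initial derivative of $\Psi_y$ is $O(|u|)$.

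Take the geodesic that ends at $\Sigma_y$, where the derivative of $\Psi_y$ is zero. Strong convexity gives $2\Lambda^{-2}\operatorname{dist}(\Sigma_x,\Sigma_y)\leq C|u|$. For $|u|\leq c\Lambda^{-2}$ the distance is at most one, so $e^{-1}\Sigma_x\leq\Sigma_y\leq e\Sigma_x$.
\end{proof}

\begin{lem}\label{mixture}
Let $f\in\mathcal S$ and $\varepsilon\in(0,1)$. For large $n$, there is a Gaussian mixture $g$ with at most $n^{1+3d\varepsilon}\Rn(f)$ components such that $\|f-g\|_1\leq3\Rn(f)$.
\end{lem}

\begin{proof}
$\bullet$ \emph{Covering.} Let $\tau=c\Lambda^{-2}/(8\sqrt d)$, with $c$ as in Lemma~\ref{field}(iii). Choose a maximal family of points $x_i\in G$ for which the ellipsoids $E_i=\{y:|y-x_i|_{x_i}<\tau\}$ are disjoint. It is finite, because they lie in a bounded set and their volumes are bounded below. Write $A_i=A_{x_i}$ and $K_i=x_i+8\tau A_i[-1,1]^d$.

If two sets $\{y:|y-x|_x\leq c\Lambda^{-2}\}$ with centres in $G$ intersect, their norms agree within a factor $e$, by (iii) at a common point. By maximality, every $x\in G$ thus satisfies $|x-x_i|_{x_i}\leq4\tau$ for some $i$. By comparing the volumes of the disjoint $E_j$, each $K_i$ meets at most $C$ of the $K_j$.

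We claim that, on $E_i$,
\[
\min\{f,\,1/(nv_f)\}\gtrsim r^d/(n\det A_i).
\]
For $y\in E_i\cap G$, the minimum is $1/(nv_f(y))$, and $r^dv_f(y)\lesssim\det A_y\lesssim\det A_i$. For $y\in E_i\setminus G$, it is $f(y)\geq f(x_i)/2\geq1/(2nv_f(x_i))$, and (i) applies at $x_i$. Integrating the claim over the $E_i$ shows that their number is at most $Cn\Rn(f)(r\tau)^{-d}$.

$\bullet$ \emph{Partition of unity.} In the coordinates $u\in[-1,1]^d$ of $K_i$, put $\chi_i=\prod_l(1-u_l^2)^{k+2}$, and let $\chi_i=0$ outside $K_i$. Then $\sum_i\chi_i\geq c_1>0$ on $G$. Fix a smooth function $\vartheta$ with $\vartheta(s)\geq\max\{s,c_1/2\}$ and $\vartheta(s)=s$ for $s\geq c_1$. Put $w=f/\vartheta(\sum_j\chi_j)$. Then $\sum_i\chi_iw\leq f$, with equality on $G$, so
\[
\Big\|f-\sum_i\chi_iw\Big\|_1\leq f(G^c)\leq\Rn(f).
\]
In the coordinates of $K_i$, the function $w/f(x_i)$ is bounded below by $c$ and has $C^{k+1}$-norm at most $C$. This follows from (ii), (iii), the bounded overlap and the comparability of neighbouring norms.

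$\bullet$ \emph{Discretization.} Dissect $K_i$ into $O(r^{-d})$ simplices $T$ of diameter at most $r$ in these coordinates. On each, replace $w$ by its Taylor polynomial $w_T$ of degree $k$ at a vertex. The relative error is $O(r^{k+1})=O(n^{-3})$. Moreover, $w_T$ is within relative distance $O(r)$ of a positive constant, so it is $T$-positive. On $T$, the function $\chi_i$ is a product of non-negative affine functions. Hence $\chi_iw_T$ is $T$-positive of fixed order.

Apply Lemma~\ref{simplex} to each $\chi_iw_T$ and add the results. The sum has at most $n\Rn(f)r^{-2d}\Lambda^C$ components and is within $\Rn(f)+O(n^{-2})$ of $f$ in $L^1$. Normalizing it at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{mixture}, Theorem~\ref{oracle} applies with $\delta_n=n^{3d\varepsilon}\Rn(f_0)$, for every $\varepsilon\in(0,1)$.
\end{proof}

\section{Appendix}

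\subsection{Proofs of the results in Section~\ref{general}}\label{pfgeneral}

The first proof uses the summability of square roots of prior masses, as in Walker \emph{et al.}~\cite{WLP}. This device was applied to location-scale mixtures in \cite{CDB}.

\begin{proof}[Proof of Theorem~\ref{oracle}]
Since $h^2\leq2$, we may assume that $n^\varepsilon\delta_n\leq2$. Put $L_n(F)=\prod_i(f_F/f_0)(X_i)$.

$\bullet$ \emph{Pruning.} Let $g$ be the given mixture. Call a component extreme if its mean is outside $B_R$, or its covariance has an eigenvalue outside $[n^{-6},n^2]$. Such a component gives probability at least $1/2$ to $B_R^c$ or to a slab of width $2n^{-3}$. The union $D$ of $B_R^c$ and these at most $n$ slabs has $f_0(D)\leq1/n$. So the extreme components have total weight at most $2g(D)\leq4\delta_n$.

Transfer this weight, and a fraction $1/n$ of every other weight, to $\mathrm N(0,R^2\mathrm{Id})$. We obtain $g^*=\sum_{j\leq N}p_j\phi_{z_j}$, with $N\leq2n\delta_n$, $\|f_0-g^*\|_1\lesssim\delta_n$ and $g^*\geq n^{-2}$ on $B_R$. Its parameters satisfy $|\mu_j|\leq R$ and $\|S_j\|\lesssim\Lambda$.

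$\bullet$ \emph{Denominator.} For $x\in B_R$ and $|z-z_j|\leq1$, we have $|\nabla_z\log\phi_z(x)|\leq n^{C_1}$. Suppose that $|Z_j-z_j|\leq n^{-C_1-1}$ and $W_j\geq(1-2/n)p_j$ for all $j\leq N$. Then $f_F\geq(1-3/n)g^*$ on $B_R$. By (A) and Lemma~\ref{weights}(i), this event has prior probability at least $\exp(-n\delta_n\Lambda^C)$.

Since $\log u\leq(1+\log u)(1-1/u)$ for $u\geq1$, we have $\int_{B_R}f_0\log^+(f_0/g^*)\lesssim\Lambda\delta_n$. All observations lie in $B_R$ with probability at least $1-1/n$. By Markov's inequality, with probability tending to one,
\begin{equation}\label{denom}
\int L_n\,\mathrm{d}\Pi\geq\exp(-n\delta_n\Lambda^{C'})\geq e^{-n}.
\end{equation}
By Lemma~\ref{weights}(ii) and Fubini's theorem, the posterior probability of $\{W_{>J}>1/n\}$ then tends to zero in probability.

$\bullet$ \emph{A partition of $\{W_{>J}\leq1/n\}$.} Let $\ell=\lceil(C_2\Lambda)^{1/b_1}\rceil=o(\Lambda)$ and $\Theta=[-\ell,\ell]^p$. Covariances in $\Theta$ have eigenvalues in $[\sigma^2,\sigma^{-2}]$, with $\sigma=n^{-o(1)}$. A sub-probability mixture over $\Theta$ has mass at most $n^{-2}$ outside a common cube of side $n^{o(1)}$. Its Fourier transform is bounded by $e^{-\sigma^2|\xi|^2/2}$, so its directional derivatives of order $j$ are at most $\sigma^{-d-j}\sqrt{j!}$. Use Taylor polynomials of degree $\lceil\Lambda\rceil$ on cubes of diameter $\sigma$. This shows that all these mixtures lie within $L^1$-distance $2n^{-2}$ of one linear space of dimension $n^{o(1)}$. They can therefore be split into $\exp(n^{o(1)})$ classes of $L^1$-diameter at most $1/n$.

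On a unit cube containing $z$, the map $z'\mapsto\phi_{z'}\in L^1$ has Lipschitz constant at most $Ce^{C|z|}$. Split each integer unit cube outside $\Theta$ into $O(n^pe^{Cp|z|})$ cells $q$ whose images have $L^1$-diameter at most $1/n$. Since $b_1>1$,
\[
\sum_q\sqrt{H(q)}\lesssim n^pe^{-c\ell^{b_1}},
\]
and the sum is at most $1/(2nJ^2)$ for $C_2$ large.

Label $F$ by the class of $\sum_{j\leq J:\,Z_j\in\Theta}W_j\phi_{Z_j}$, by the set of $j\leq J$ with $Z_j\notin\Theta$, and, for each such $j$, by $\lfloor nJW_j\rfloor$ and the cell containing $Z_j$. Each resulting set $A$ has $L^1$-diameter at most $5/n$. Its prior mass is at most the product of the $H(q)$ over its recorded cells. Hence
\[
\sum_A\sqrt{\Pi(A)}\leq\exp(n^{o(1)})\Big(1+(nJ+1)\sum_q\sqrt{H(q)}\Big)^J=\exp(n^{o(1)}).
\]

$\bullet$ \emph{Numerator.} Suppose that $A$ contains some $F$ with $h^2(f_F,f_0)>n^\varepsilon\delta_n$. Then every average $\bar f$ of densities in $A$ satisfies $\int\sqrt{\bar ff_0}\leq1-n^\varepsilon\delta_n/4$. The integral $\int_AL_n\,\mathrm{d}\Pi$ equals $\Pi(A)\prod_i(\bar f_i/f_0)(X_i)$, where $\bar f_i$ is such an average and depends only on $X_1,\dots,X_{i-1}$. Successive conditioning gives
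\[
\EE\Big(\int_AL_n\,\mathrm{d}\Pi\Big)^{1/2}\leq\sqrt{\Pi(A)}\exp(-n^{1+\varepsilon}\delta_n/4).
\]
Sum over these $A$, apply Markov's inequality and compare with \eqref{denom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{valley}]
The Hellinger distance and the family of priors considered are affine invariant, so we work in the given coordinates. Put
\[
O=\{x\in[-1,1]^{d-1},\ -2t\leq Q\leq-t\},\qquad I=\{x\in[-2,2]^{d-1},\ -t/\Lambda\leq Q\leq0\}.
\]
Let $E_z$ be the ellipsoid of Mahalanobis radius $\Lambda$ of $\phi_z$, so that $\phi_z(E_z^c)\leq n^{-3}$. Call $z$ \emph{short} if $|Q|\leq\Lambda^5t$ on $E_z$, and \emph{long} otherwise. The second difference of $Q$ with increment $(x,y)$ is at least $|x|^2/K$. Hence, for short $z$, the projection of $E_z$ on the $x$-space has diameter $O(\Lambda^{5/2}\sqrt t)$.

$\bullet$ \emph{Long components leak into the valley.} We show that, for long $z$,
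\begin{equation}\label{leak}
\phi_z(O)\leq C\Lambda\,\phi_z(I)+n^{-3}.
\end{equation}
We may assume that $E_z\cap O$ contains a point $\omega_0$. There is a point $\omega^*$, of Mahalanobis radius at most $3\Lambda$, with $Q(\omega^*)\geq\Lambda^5t/2$. Indeed, either $E_z$ contains such a point, or it contains $\omega'$ with $Q(\omega')<-\Lambda^5t$. In the second case take $\omega^*=2\omega_0-\omega'$ and use the convexity of $Q$.

For any $\omega\in E_z\cap O$, let $\psi(s)=Q(\omega+s(\omega^*-\omega))$. Then $\psi''\asymp b$, where $b$ is the squared distance between the $x$-coordinates of $\omega$ and $\omega^*$. Comparing $\psi(1)$ with $\psi(0)$ gives $|\psi'(0)|+b\gtrsim\Lambda^5t$. In the direction in which $\psi$ increases, $\psi(s)-\psi(0)\geq|\psi'(0)s|+bs^2/(2K)$. So $\psi$ reaches $0$ at some $|s|\lesssim\Lambda^{-5/2}$, and on the way $x$ moves by $O(\sqrt t)$. The Mahalanobis displacement is $O(\Lambda^{-3/2})$. Therefore both $\phi_z$ and the distance to $\omega^*$ change by a factor $1+o(1)$ on the way.

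Now consider a ray from $\omega^*$. Along it, $Q$ has at most two monotone branches. Take a branch that meets $E_z\cap O$, and parametrize it by arc length so that $Q$ increases. Let $\sigma$ be its slope at level $0$. Its second derivative is comparable to a constant $b'\geq0$. By convexity, its part in $I$ has length at least $t/(\Lambda\sigma)$.

Its part in $O$ has length $O(t/\sigma)$. To see this, note that the squared slope changes by $O(b't)$ between the levels $-2t$ and $0$. If $\sigma^2\geq Cb't$, the slope is at least $\sigma/2$ throughout. Otherwise the length is $O(\sqrt{t/b'})=O(t/\sigma)$. Integrating in polar coordinates about $\omega^*$ gives $\phi_z(E_z\cap O)\leq C\Lambda\phi_z(I)$, which proves \eqref{leak}.

$\bullet$ \emph{An accurate mixture has many separated parts.} Divide $[-1,1]^{d-1}$ into $M'$ open cubes of side $w\asymp\Lambda^3\sqrt t$, so that $M'\asymp M\Lambda^{-3(d-1)}$. Let $D_i$ be the part of $\{|Q|\leq\Lambda^5t\}$ over the $i$th cube. Let $O_i$ be the part of $O$ over the concentric cube of side $w/2$. The sets $\A_i=\{z:E_z\subset D_i\}$ are disjoint, and every short $z$ with $E_z\cap O_i\neq\emptyset$ belongs to $\A_i$. Put $m=\lambda t(w/2)^{d-1}/4$ and $\mu=nm$. Then
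\[
f_0(O_i)\geq4m,\qquad f_0(D_i)\lesssim\Lambda^{K+5}m,\qquad M'm\asymp\lambda t,\qquad\mu\geq n^\varepsilon .
\]

Suppose that $h^2:=h^2(f_F,f_0)\leq M/(n\Lambda^{K+3d+6})$. In particular, $h^2\leq n^{-\varepsilon}\lambda t$. Let $g$ be the part of $f_F$ due to long components. By \eqref{sets}, \eqref{V} and \eqref{leak},
\[
g(O)\lesssim\Lambda(f_0(I)+h^2)+n^{-3}=o(\lambda t).
\]
By \eqref{sets} again,
\[
2m\leq F(\A_i)+g(O_i)+n^{-3}+\int_{O_i}(\sqrt{f_F}-\sqrt{f_0})^2 .
\]
The last three terms sum over $i$ to $o(M'm)$. Also, the sum over $i$ of $(\sqrt{f_F(D_i)}-\sqrt{f_0(D_i)})^2$ is at most $h^2\lesssim M'/(n\Lambda^{K+9})$. So all but $o(M')$ of these squares are at most $1/(n\Lambda^{K+7})$. Consequently, for at least half of the indices $i$,
\begin{equation}\label{half}
F(\A_i)\geq m\qquad\text{and}\qquad n\,|f_F(D_i)-f_0(D_i)|\leq C\sqrt\mu/\Lambda .
\end{equation}

$\bullet$ \emph{Posterior fluctuations.} Write $F=\Gamma/T$ as in Lemma~\ref{structure}. Condition on the auxiliary variables and on the restriction of $\Gamma$ to the complement of $\bigcup_i\A_i$. The variables $Y_i=\Gamma(\A_i)$ are then independent, and
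\[
Tf_F(D_i)=Y_i+u_i+O(Tn^{-3}),
\]
where the $u_i$ are fixed by the conditioning. If $n/4\leq T\leq4n$, then \eqref{half} implies, with $j=\lfloor T\rfloor$,
\[
Y_i\geq\mu/4\qquad\text{and}\qquad|Y_i+u_i-jf_0(D_i)|\leq C\sqrt\mu/\Lambda .
\]
For each fixed integer $j$ these events are independent in $i$. By Lemma~\ref{anti}, each has probability at most $C/\Lambda$. The probability that half of them occur for some $j\leq4n$ is at most $4n\,2^{M'}(C/\Lambda)^{M'/2}$. This tends to zero because $M'\geq n^{\varepsilon/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{plane}}\label{pfplane}

We use a standard consequence of cell decomposition, see van den Dries~\cite{vdD}, Chapters~3 and~7. For a semialgebraic family of functions of one variable, the domain of each member splits into a uniformly bounded number of points and open intervals on which that member is $C^2$, monotone and of constant sign. The second derivatives again form a semialgebraic family.

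Write $f=f_0$. Fix a small $\varepsilon>0$ and an integer $k\geq5/\varepsilon$, and put $r=n^{-\varepsilon}$. We prove the assertion with $6\varepsilon$ in place of $\varepsilon$. There is nothing to prove unless $\Rn(f)\geq n^{6\varepsilon-1}$, which we assume.

$\bullet$ \emph{Roots.} Cover $B_R$ by $O(R^2/r^2)$ squares $S$ of side $r$. For a square with centre $(x_0,y_0)$, let $P$ be the Taylor polynomial of $f$ of degree $k-1$ at the centre, plus $n^{-3}+n^{-4}(y-y_0)^k$. On the concentric square $20S$ we have $f<P\leq f+n^{-2}$. Factorize
\[
P(x,y)=n^{-4}\prod_{j=1}^k(y-\xi_j(x)),
\]
with the complex roots ordered lexicographically. Put $\eta_j=\operatorname{Re}\xi_j$ and $\eta_0\equiv y_0$. The real and imaginary parts of the roots are semialgebraic in $x$ and the coefficients of $P$. Moreover, $|\xi_j-y_0|\lesssim n^4$ over the base of $S$.

Fix $c_1>0$, small in terms of $k$. The base of $S$ can be covered, except for a set of length $n^{-2}$, by $O(\Lambda^2)$ intervals $I$ with the following properties on the doubled interval $2I$.
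\begin{itemize}
\item[(i)] Each function $u$ among $\eta_i-\eta_j$ and $\eta_i-\xi_j$ has oscillation at most $c_1(\inf|u|+n^{-2})$.
\item[(ii)] Each $\eta_i$ is $C^2$. Either $|\eta_i''|\leq\kappa_i:=n^{-2}$, or $\kappa_i\leq|\eta_i''|\leq2\kappa_i$ for some $\kappa_i\geq n^{-2}$.
\end{itemize}
Indeed, first split the base into $O(1)$ intervals on which the $\eta_i$ are $C^2$ and the functions $\eta_i-\eta_j$, $\operatorname{Im}\xi_j$, $\eta_i''$ are monotone and of constant sign. Discard the part where some $|\eta_i''|>n^{10}$. It has length $O(n^{-3})$, because $|\eta_i-y_0|\lesssim n^4$. Next, cut wherever one of these functions crosses a level $\pm(1+c_1/2)^ln^{-2}$, $l\in\mathbb Z$, of absolute value at least $c_1n^{-2}/4$. This leaves $O(\Lambda)$ pieces. Finally, subdivide each piece geometrically towards its ends, omitting a length $n^{-3}$ at each end.

$\bullet$ \emph{Admissible ellipses.} Let $(x,y)\in S$, with $x\in I$ and $f(x,y)\geq1/n$. The derivative $\partial_yP$ is bounded for complex $|y-y_0|\leq2$, so all roots are at distance at least $c/n$ from $y$. If they are all at distance at least $r$, put $i=0$ and $t=r$. Otherwise let $\xi_i(x)$ be the nearest root, and choose $t\in\{r2^{-l}\}$ with $t\leq|y-\xi_i(x)|<2t$. In both cases $c/n\leq t\leq r$ and
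\begin{equation}\label{near}
|y-\eta_i(x)|\leq2t,\qquad|y-\xi_j(x)|\geq t\quad\text{for all }j .
\end{equation}
By (i), $|\eta_i-y_0|\leq4r$ on $2I$.

Put $\kappa=\kappa_i$ and $\ell=\min\{|I|,\sqrt{t/\kappa}\}$. Consider the parallelogram
\[
|x'-x|\leq c_1\ell,\qquad|y'-y-\eta_i'(x)(x'-x)|\leq c_1t .
\]
On it, $y'-\eta_i(x')$ differs from $y-\eta_i(x)$ by at most $2c_1t$. In particular, it lies in $20S$. By (i) and \eqref{near},
\[
|(y'-\xi_j(x'))-(y-\xi_j(x))|\leq6c_1|y-\xi_j(x)|\qquad\text{for all }j .
\]
For small $c_1$, the value of $P$ thus changes by a factor at most $3/2$, and that of $f$ by a factor at most $2$. Hence $v_f(x,y)\gtrsim t\ell$.

$\bullet$ \emph{A dominant strip.} Group these points according to $(S,I,i,t)$. There are at most $n^{2\varepsilon}\Lambda^C$ groups, and the points left out contribute at most $\Lambda^C/n$ to \eqref{Rn}. So some group contributes at least
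\[
\varrho:=n^{-3\varepsilon}\Rn(f)\geq n^{3\varepsilon-1}.
\]
Fix this group. Let $d_j$ be the value of $|\eta_i-\xi_j|$ at the midpoint of $I$, and put
\[
\lambda(s)=n^{-4}\prod_{j=1}^k(s+d_j),\qquad M(s)=|I|\sqrt{\kappa/s}.
\]
By (i) and \eqref{near}, $P\asymp\lambda(t)$ on the group, so $\lambda(t)\gtrsim1/n$. The group has area at most $4t|I|$. The two terms of the minimum in \eqref{Rn} give
\[
\lambda(t)\,t\,|I|\gtrsim\varrho,\qquad|I|/\ell\gtrsim n\varrho\geq n^{3\varepsilon}.
\]
It follows that $\ell=\sqrt{t/\kappa}$ and $M(t)\gtrsim n\varrho$. In particular $\kappa\geq t>n^{-2}$. So $i\geq1$, the second case of (ii) holds, and $d_i\lesssim t$. Since $|\eta_i-y_0|\leq4r$ on $2I$, we also have $\kappa|I|^2\lesssim r$.

$\bullet$ \emph{The valley.} Define $s_0$ by $M(s_0)=n^{1-\varepsilon}\varrho$, so that $s_0\gtrsim n^{2\varepsilon}t$. Among the numbers $64^ls_0$, $0\leq l\leq k$, choose $s$ such that no $d_j$ lies in $[s/4,8s]$. Then
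\begin{equation}\label{sizes}
M(s)\asymp n^{1-\varepsilon}\varrho\geq n^{2\varepsilon},\qquad\frac{\lambda(s)\,s\,|I|}{M(s)}\gtrsim\frac{\varrho}{M(s)}\asymp n^{\varepsilon-1}.
\end{equation}
Also $\Lambda^5s=\Lambda^5\kappa|I|^2/M(s)^2\leq r$. Thus the strip $\{x\in2I,\ |y-\eta_i(x)|\leq\Lambda^5s\}$ lies in $20S$. On this strip, the factorization and (i) give
\[
\begin{aligned}
f&\gtrsim\lambda(s)&&\text{where }s\leq|y-\eta_i|\leq2s,\\
f&\lesssim\lambda(s/\Lambda)\lesssim\lambda(s)/\Lambda&&\text{where }|y-\eta_i|\leq s/\Lambda,\\
f&\lesssim\Lambda^{5k}\lambda(s)&&\text{everywhere.}
\end{aligned}
\]
The first line uses the choice of $s$ and $\lambda(s)\gtrsim1/n$. The second uses $d_i\lesssim t\leq s/\Lambda$.

Map $I$ affinely onto $[-1,1]$, and divide $y$ by $\pm\kappa|I|^2$, with the sign of $\eta_i''$. The curve becomes a graph over $[-2,2]$ with second derivative in $[1/4,1/2]$. Extend it quadratically to $\R$. The width $s$ becomes $M(s)^{-2}$, and the density is multiplied by $\kappa|I|^3/2$. So \eqref{V} holds with $M=M(s)$, with a fixed $K$, and with a product of height and width comparable to $\lambda(s)s|I|$. By \eqref{sizes}, Theorem~\ref{valley} applies with $\varepsilon/2$. With posterior probability tending to one uniformly,
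\[
h^2(f_F,f_0)\geq M(s)/(n\Lambda^C)\geq n^{-6\varepsilon}\Rn(f).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{worst}}\label{pfworst}

For a polynomial $P\geq0$ on a simplex $T$, put $m(T)=|T|\sup_TP$. Call $T$ \emph{flat} if $\sup_TP<\frac32\inf_TP$. Summing powers of volumes, as we do next, is in the spirit of the affine dimension of Oberlin~\cite{Ob}.

\begin{lem}\label{step}
Fix $k$ and $q\in(\frac{d-1}{d+5},1)$. There is $N_0$ with the following property. For every simplex $T$ and every non-zero polynomial $P$ of degree at most $k$ that is non-negative on $T$, there is a dissection of $T$ into at most $N_0$ simplices whose non-flat members $T'$ satisfy $\sum m(T')^q<m(T)^q/2$.
\end{lem}

\begin{proof}
By affine invariance, fix $T$ and normalize $\sup_TP=1$. These polynomials form a compact set, and a dissection that works for $P$ works for all nearby polynomials. So it suffices to treat one $P$, with constants depending on $P$. Call $\sum m(T')^q$ the \emph{cost} of a family of simplices.

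Let $T_0$ be a slightly shrunken copy of $T$ in its interior. The layer between them consists of a bounded number of simplices of arbitrarily small volume, so its cost is arbitrarily small. At the zeros of $P$ in $T_0$, the gradient vanishes.

For $0\leq j\leq d$, let $Y_j$ be the set of zeros in $T_0$ at which the Hessian has rank at most $d-j$. For $j>d$, let $Y_j$ be the set of points of $T_0$ at which all derivatives of order at most $2+j-d$ vanish. These compact sets decrease, and $Y_{d+k}=\emptyset$.

We claim that a simplex $T'\subset T_0$ disjoint from $Y_{j+1}$ has dissections in which the simplices meeting $Y_j$ have arbitrarily small cost. The lemma follows from the claim. Apply it for $j=d+k-1,\dots,0$, each time setting aside the simplices that meet $Y_j$. On the finitely many simplices that remain, $P$ is strictly positive, and they can be dissected into flat ones.

To prove the claim, let $Y=T'\cap Y_j$ and $x\in Y$. If $j<d$, the Hessian has constant rank $d-j\geq1$ on $Y$; let $V_x$ be its range at $x$. If $j\geq d$, some derivative of order $2+j-d$ has a non-zero gradient at $x$; let $V_x$ be the line spanned by the largest such gradient. The gradient of $P$ in the first case, and these derivatives in the second, vanish on $Y$. By Taylor's formula and compactness,
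\[
|\operatorname{proj}_{V_x}(y-x)|\leq C|y-x|^2\qquad\text{for }x,y\in Y .
\]
By the implicit function theorem, $Y$ lies locally in a smooth hypersurface. So it meets $O(\rho^{1-d})$ closed cubes of a grid of mesh $\rho$.

In each such cube pick $x\in Y$. Cut the cube by $2\dim V_x$ hyperplanes, so that $Y$ meets only the central piece, on which $|\operatorname{proj}_{V_x}(y-x)|\lesssim\rho^2$. This piece has volume $O(\rho^{d+1})$. On it, write $y-x=w_0+w_1$, with $w_1\in V_x$ and $w_0\perp V_x$. Then $w_0$ is in the kernel of the Hessian at $x$. Since $P\geq0$ near $x$, we also have $D^3P(x)[w_0,w_0,w_0]=0$. As $|w_0|\lesssim\rho$ and $|w_1|\lesssim\rho^2$, Taylor's formula gives $P(y)=O(\rho^4)$.

Intersect all cubes and pieces with $T'$, and dissect each into a bounded number of simplices. Those meeting $Y$ have total cost $O(\rho^{1-d+(d+5)q})$, which tends to zero with $\rho$.
\end{proof}

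\begin{proof}[Proof of Theorem~\ref{worst}]
Fix $q$ as in Lemma~\ref{step}, $\varepsilon\in(0,1)$ and $k\geq3/\varepsilon$. Cover $B_R$ by $O(R^dn^{d\varepsilon})$ simplices $T$ of diameter at most $n^{-\varepsilon}$. On each there is a polynomial $P$ of degree at most $k$ with $f<P\leq f+n^{-2}$.

Apply Lemma~\ref{step} to $T$, then to the non-flat pieces, and so on. The non-flat pieces of generation $j$ have cost at most $2^{-j}m(T)^q$. Hence the flat pieces $T'$ cover $T$ up to a set of $f$-probability zero, and $\sum m(T')^q\leq2N_0m(T)^q\lesssim1$.

Flat pieces with $\sup_{T'}P\leq1/n$ contribute $O(R^d/n)$ to \eqref{Rn} altogether. On any other flat piece, $\sup f\leq2\inf f$. For $x$ in its interior, the ellipsoid
\[
\Big\{y:\ \sum_i\frac{(\beta_i(y)-\beta_i(x))^2}{\beta_i(x)^2}\leq1\Big\}
\]
lies in $T'$, so it is admissible. By the Cauchy-Binet formula, its volume is at least $c|T'|\prod_i\beta_i(x)$. Since $q>0$,
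\[
\int_{T'}\min\{f,\,1/(nv_f)\}\leq n^{q-1}\int_{T'}f^qv_f^{q-1}\lesssim n^{q-1}m(T')^q .
\]
Summing gives $\Rn(f)\leq\Lambda^Cn^{d\varepsilon+q-1}$. Let $\varepsilon\downarrow0$ and $q\downarrow(d-1)/(d+5)$.
\end{proof}

\end{document}
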